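# Robust Ranking on Every Comparison Graph: The Best Polynomial-Time Decoders under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical robust reductions from ranking to classification give every pair of items the same weight. We determine what is possible when the pairwise classifier and the ranking are both judged on an arbitrary weighted graph of pairs. To every loss that charges a misordered pair according to its two relevance grades, we attach a constant $\kappa\ge1$. Fitting a Bradley–Terry model to the classifier's predictions and sampling an order from it multiplies the classifier's loss by at most $\kappa$ in expectation. A deterministic algorithm achieves $\kappa+1$. Assuming the Unique Games Conjecture and NP ≠ RP, no polynomial-time decoder of the respective kind achieves a smaller constant on all graphs.

For AUC loss and regret, $\kappa=1$. For the pairwise error with $K$ grades, $\kappa=K-1$. For regret under Bradley–Terry preferences with rewards in $[0,B]$, $\kappa=\frac B2\coth\frac B2$. In all three cases the NP-hard order of minimum disagreement achieves factor 2, so for large $K$ or $B$ the obstacle is computational.

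## 1 Introduction

**The problem.** A pairwise classifier looks at two items and says which should be ranked higher. Its answers may contain cycles, and a *decoder* must turn them into an order. The decoder has *factor* $C$ if, whatever the true relevance of the items, the order's loss is at most $C$ times the classifier's.

For binary relevance and the AUC, [RR] shows that sorting by the number of wins has factor 2, even for regret. Ailon and Mohri [AM08] obtain factor 1 in expectation with QuickSort, and factor 2 for a family of graded losses.

Both results count all pairs equally. In preference data, however, some pairs are compared often and most are never compared. A classifier trained on such data comes with a guarantee only on the pairs that occur.

**The question.** Does ranking still reduce to classification when the pairs form an arbitrary weighted graph and relevance is graded? The authors of [RR] ask whether the two problems need different algorithms. They suggest that their answer should extend beyond the AUC, and they find the NP-hard step of minimizing disagreements unnecessary. We determine how far these conclusions extend for pairwise losses.

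**Obstacles.** The existing methods do not carry over.

1. Counting wins fails. Suppose $u$ beats $v$ with weight 1 and $v$ beats $x$ with weight 3. Then $v$ has more weighted wins than $u$, and more net wins, although the classifier may be perfect.
2. QuickSort compares every item with a pivot. Most of these pairs may have weight zero, and on them the classifier can err at no cost.
3. An approximation guarantee for feedback arc set is not enough. Cycles among equally relevant items cost the classifier nothing, so its loss can be far below the weight of every feedback arc set.

**Our results.** Follow a closed walk through the grades, and divide the cost of its descents by the cost of its ascents. Let $\kappa$ be the supremum of this ratio. We prove the following factors on all graphs.

| Loss | Randomized | Deterministic | Exact minimization |
|---|---|---|---|
| AUC, loss or regret | $1$ | $2$ | $2$ |
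| Pairwise error, $K$ grades | $K-1$ | $K$ | $2$ |
| Bradley–Terry regret, rewards in $[0,B]$ | $\frac B2\coth\frac B2$ | $\frac B2\coth\frac B2+1$ | $2$ |
| Any graded pairwise loss | $\kappa$ | $\kappa+1$ | $8$ if the loss is metric |

The first two columns are achieved in polynomial time, the first up to an exponentially small numerical error, by decoders that do not know the loss. Under the Unique Games Conjecture and NP ≠ RP, every entry in these two columns is the best constant possible in polynomial time, even for a decoder designed for that loss. For metric losses we also obtain the factor $O(\log n\log\log n)$ on $n$ items in randomized polynomial time, however large $\kappa$ is.

The main upper bounds rest on one fact: the residuals of a Bradley–Terry fit form a circulation, and a circulation must ascend through the grades as far as it descends. On a complete graph with equal weights, the fitted scores order the items by their wins. The theorem of [RR] is therefore a special case.

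**Organization.** Section 2 gives the definitions. Section 3 analyzes the decoders, and Section 4 proves the matching hardness. Section 5 treats exact minimization, and Section 6 treats large $\kappa$. Section 7 extends the analysis to scoring functions for unseen items.

## 2 Formal Setup

Let $Y\subseteq\mathbb R$ be a set of at least two *grades*. A *cost function* is a symmetric $\varphi:Y\times Y\to[0,\infty)$ that vanishes exactly on the diagonal. It gives the cost of misordering two grades.

The decoder receives a loopless directed multigraph $G=(V,E)$ on $n$ items, with weights $w_e>0$. Weights are rational in all computational statements. An arc $e=(u,v)$ records that the pair has importance $w_e$ and that the classifier puts $u$ above $v$. A classifier that outputs a probability is represented by two opposite arcs that share the pair's weight.

A labeling $y:V\to Y$ is hidden from the decoder. The arc $(u,v)$ is *right* if $y_u>y_v$, *wrong* if $y_u<y_v$, and *tied* otherwise. For $f\in[0,\infty)^E$ put
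$$R(f)=\sum_{(u,v)\text{ right}}f_{uv}\,\varphi(y_u,y_v),\qquad W(f)=\sum_{(u,v)\text{ wrong}}f_{uv}\,\varphi(y_u,y_v).$$
The *classification loss* is $W(w)$.

An order $\pi$ *reverses* $(u,v)$ if it puts $v$ above $u$. Let $b_e=w_e$ on reversed arcs and $b_e=0$ on the others. The *ranking loss* is the weighted cost of the misordered pairs,
$$l(\pi,y)=R(b)+W(w-b).\tag{1}$$
A decoder has *factor* $C$ if $\mathbf E\,l(\pi,y)\le C\,W(w)$ for all $G$, $w$ and $y$. The expectation is over the decoder's randomness. Answers on pairs of weight zero are unconstrained, so they cannot help in the worst case, and we omit them.

**The constant $\kappa$.** For a nonconstant cyclic sequence of grades $a=(a_1,\dots,a_k)$, with $a_{k+1}=a_1$, define
$$\operatorname{down}(a)=\sum_{a_i>a_{i+1}}\varphi(a_i,a_{i+1}),\qquad \operatorname{up}(a)=\sum_{a_i<a_{i+1}}\varphi(a_i,a_{i+1}),\qquad \kappa=\sup_a\frac{\operatorname{down}(a)}{\operatorname{up}(a)}.$$
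Reversing $a$ inverts the ratio, so $\kappa\ge1$. Upper bounds involving $\kappa$ assume that it is finite.

Suppose some $g$ satisfies $\varphi(a,a')\le g(a')-g(a)\le C\varphi(a,a')$ for all $a<a'$. Then $\kappa\le C$, because $g$ falls as much as it rises around a cycle. This gives three examples.

- If $\varphi(a,a')=|a-a'|$, then $\kappa=1$.
- If $Y=\{1,\dots,K\}$ and $\varphi=1$ off the diagonal, then $\kappa=K-1$. Use $g(a)=a$ and the cycle $(K,K-1,\dots,1)$.
- Let $Y=[0,B]$ and $\varphi(a,a')=\psi(|a-a'|)$, with $\psi$ concave and increasing, $\psi(0)=0$ and $\psi'(0)<\infty$. Then $\kappa=B\psi'(0)/\psi(B)$. Use $g(a)=\psi'(0)a$ and cycles that descend from $B$ to $0$ in small equal steps.

**Regret.** A factor holds for each labeling, so it also holds for the expected loss under any distribution of labelings. In the following two models it bounds regret as well. As in the proof in [RR], regret is measured against the best prediction given the test set.

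*Binary labels with arbitrary dependence.* Let $Z\in\{0,1\}^V$ have any joint law. Divide the losses by any normalizer $N(Z)>0$, such as the number of mixed pairs when there are any. Put $y_u=\mathbf E[Z_u/N(Z)]$. Per unit weight, placing $v$ above $u$ costs $y_u-y_v$ more in expectation than the opposite choice. Sorting by $y$ is thus optimal on every pair at once. The classification regret is $W(w)$ and the AUC regret is $l(\pi,y)$, with $\varphi(a,a')=|a-a'|$.

*Bradley–Terry preferences* [BT52]. Let $\sigma(t)=1/(1+e^{-t})$. Suppose $u$ is preferred to $v$ with probability $\sigma(y_u-y_v)$, for rewards in $[0,B]$. The two regrets for predicting preferences are again $W(w)$ and $l(\pi,y)$, now with $\psi(t)=2\sigma(t)-1=\tanh(t/2)$. Hence $\kappa=\frac B2\coth\frac B2$.

## 3 Ordering by a Bradley–Terry Fit: Regret Transform

Algorithm 1 takes a *surrogate* $\ell:\mathbb R\to(0,\infty)$ that is differentiable, decreasing and strictly convex. The logistic surrogate $\ell(t)=\ln(1+e^{-t})$ gives the Bradley–Terry maximum likelihood fit.

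> **Algorithm 1** FIT (graph $G$, surrogate $\ell$)
> 1. Order the strongly connected components so that no arc between components is reversed.
> 2. In each component, find scores $\theta$ minimizing $\sum_{(u,v)}w_{uv}\,\ell(\theta_u-\theta_v)$, summed over its arcs.
> 3. Order each component in one of two ways.
>    - SORT: by decreasing $\theta_u$, breaking ties arbitrarily.
>    - SAMPLE (logistic $\ell$ only): by decreasing $\theta_u+\xi_u$, with independent standard Gumbel variables $\xi_u$.

The minimum exists. If the range of $\theta$ on a component is large, then a path from its lowest to its highest vertex contains an arc with very negative $\theta_u-\theta_v$, and the objective is large.

> **Algorithm 2** CANCEL (graph $G$)
> 1. While a directed cycle remains, subtract its smallest weight from all its arcs and delete the arcs of weight zero.
> 2. Return a topological order of the remaining graph.

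Each iteration deletes an arc, so CANCEL runs in polynomial time.

**Theorem 1.** *For every cost function:*

*(a) SAMPLE has factor $\kappa$. For each $\varepsilon>0$ it has an implementation with factor $(1+\varepsilon)\kappa$ whose running time is polynomial in the input size and $\log(1/\varepsilon)$.*

*(b) CANCEL has factor $\kappa+1$.*

**Proof:** A *circulation* is a nonnegative function on arcs whose inflow equals its outflow at every vertex. By Lemma 3.1 below, every circulation satisfies $R(f)\le\kappa W(f)$.

(a) The difference of two independent Gumbel variables is logistic. An arc $(u,v)$ inside a component is therefore reversed with probability $\sigma(\theta_v-\theta_u)$. Thus $f=\mathbf E\,b$ equals $w_{uv}\sigma(\theta_v-\theta_u)$ on these arcs and vanishes between components.

The derivative of the objective in $\theta_u$ is the inflow of $f$ at $u$ minus the outflow. So $f$ is a circulation. By (1) and $f\le w$,
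$$\mathbf E\,l(\pi,y)=R(f)+W(w-f)\le\kappa W(f)+W(w-f)\le\kappa W(w).$$

For the implementation, let $w_{\min}$ be the smallest weight and $w(E)$ the total weight. Consider a gap of length $t$ between consecutive optimal scores in a component. Some arc crosses it upward and carries flow at least $w_{\min}/2$. The arcs crossing it downward carry at most $w(E)e^{-t}$ in total. Hence $t\le\ln(2w(E)/w_{\min})$, and a minimizer lies in a box of polynomial size.

The objective is convex and its gradient is $w(E)$-Lipschitz. The ellipsoid method [GLS88] therefore finds scores with an exponentially small gradient in polynomial time. With sufficiently precise sampling, the absolute imbalances of the resulting $f=\mathbf E\,b$ sum to at most $\varepsilon w_{\min}$.

Route these imbalances along simple directed paths within components. This gives $0\le q\le\varepsilon w$ such that $f+q$ is a circulation. Then $R(f)\le\kappa W(f)+\varepsilon\kappa W(w)$, and the factor is $(1+\varepsilon)\kappa$.

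(b) The subtracted weights form a circulation $f\le w$. Only deleted arcs can be reversed, so $b\le f$. Therefore
$$l(\pi,y)\le R(f)+W(w)\le(\kappa+1)W(w).\qquad∎$$

It remains to prove the lemma.

**Lemma 3.1.** *For every labeling and every circulation $f$, $R(f)\le\kappa W(f)$.*

**Proof:** A circulation is a nonnegative combination of unit flows on directed cycles. For a cycle with grade sequence $a$, we have $R=\operatorname{down}(a)$ and $W=\operatorname{up}(a)$. Both vanish if $a$ is constant. Otherwise the definition of $\kappa$ applies. ∎

The same argument gives the exact factor of sorting by the fitted scores.

**Theorem 2.** *Let $\ell$ be a surrogate as above, let $s=-\ell'$, and let $\lambda=\lim_{t\to-\infty}s(t)/s(0)\in(1,\infty]$. The best factor that SORT has on all graphs is exactly $\max\{\kappa+1,\lambda\kappa\}$.*

**Proof:** Put $f_{uv}=w_{uv}\,s(\theta_u-\theta_v)/s(0)$ inside components and $f=0$ between them. Optimality of $\theta$ makes $f$ a circulation. Since $s$ is decreasing, $w_e\le f_e\le\lambda w_e$ on reversed arcs and $f_e\le w_e$ on the others. For finite $\lambda$ this gives
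$$l(\pi,y)\le\kappa W(f)+W(w-b)\le\lambda\kappa\,W(b)+(\kappa+1)\,W(w-b),$$
which proves the upper bound.

For the lower bound, fix a cyclic grade sequence $a$. Take a directed cycle on $k+1$ vertices with grades $a_1,\dots,a_k,a_1$, so that its closing arc is tied. Prescribe any score differences $z_e=\theta_u-\theta_v$ on the first $k$ arcs. These determine $z_e$ on the closing arc. Set $w_e=1/s(z_e)$. Then $f$ is constant around the cycle, so $\theta$ is the minimizer, unique up to a shift.

Take $z_e=-\eta$ on the right arcs, and let $\eta\downarrow0$.

- With $z_e=\eta$ on the wrong arcs, the loss ratio tends to $\operatorname{down}(a)/\operatorname{up}(a)+1$.
- With $z_e=-1/\eta$ on the wrong arcs, it tends to $\lambda\operatorname{down}(a)/\operatorname{up}(a)$.

Now take the supremum over $a$. ∎

The logistic surrogate has $\lambda=2$ and factor $2\kappa$. Adding a margin, $\ell(t)=\ln(1+e^{m-t})$, gives $\lambda=1+e^{-m}$, so the factor is $\kappa+1$ once $m\ge\ln\kappa$. The exponential surrogate $e^{-t}$ has no finite factor, even for the AUC.

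To recover [RR], take a tournament with unit weights. Vertices in earlier components have more wins than vertices in later ones. Within a component, the circulation equations of the logistic fit say that $u$ has $\sum_v\sigma(\theta_u-\theta_v)-\frac12$ wins there. This is strictly increasing in $\theta_u$. So SORT orders by wins, and Theorem 2 gives AUC regret factor 2 under any tie-breaking rule.

## 4 The Optimality of the Two Factors

**Theorem 3.** *Assume the Unique Games Conjecture [Kho02]. Fix a cost function, possibly with $\kappa=\infty$, and a constant $C>0$.*

*(a) If $C<\kappa$, no randomized polynomial-time decoder has factor $C$ on all graphs, unless NP = RP.*

*(b) If $C<\kappa+1$, no deterministic polynomial-time decoder has factor $C$ on all graphs, unless NP = P.*

We use the hardness of feedback vertex set, due to Svensson [Sve13], in the layered form given by Guruswami and Lee [GL16].

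**Fact 4.1** [GL16]. *Assume the Unique Games Conjecture. Let $k\ge3$ and let $\varepsilon>0$ be sufficiently small. Given a directed graph $H$ with a probability weighting $\mu$ of its vertices, it is NP-hard to distinguish the following cases.*

- *YES: the vertices can be partitioned into $U_0,U_1,\dots,U_k$ with $\mu(U_0)\le\varepsilon$, so that every arc not touching $U_0$ goes from some $U_i$ to $U_{i+1}$, where $U_{k+1}=U_1$.*
- *NO: every vertex set of weight at least $\varepsilon$ contains a directed cycle.*

We may delete vertices of weight zero. The plan is to build a comparison graph on which any better decoder must reveal a large acyclic set of $H$. The decoder does not see the labeling, so we can test the same output against several labelings.

**Proof of Theorem 3:** In each part we fix a cyclic grade sequence $a$ of length $k\ge3$, repeating it if necessary. Write $D=\operatorname{down}(a)$ and $A=\operatorname{up}(a)$. Let *top* and *bottom* be its extreme grades, and let $\Phi$ be the largest cost between two of its grades. The constant $\varepsilon$ is chosen last.

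(a) Choose $a$ with $D>CA$. Build $G$ from $H$ as follows.

- For each vertex $u$, create a *vertex arc* $u^-\to u^+$ of weight $\mu(u)$.
- For each arc $(u,v)$, create a *link* $u^+\to v^-$ of weight $\lceil C/\varepsilon\rceil$.

Run the decoder on $G$.

First label every $u^-$ bottom and every $u^+$ top. All links are right, and the wrong arcs have total weight 1. So the probability that the decoder reverses any link is at most $\varepsilon$.

If no link is reversed, let $S$ be the set of $u$ whose vertex arc is not reversed. Otherwise let $S=\emptyset$. A cycle of $H$ inside $S$ would give a cycle of $G$ with no reversed arc, which is impossible. Hence in the NO case, $\mu(S)<\varepsilon$ always.

In the YES case, define $k$ labelings $y^1,\dots,y^k$, reading indices modulo $k$:
$$\big(y^j(u^-),\,y^j(u^+)\big)=\begin{cases}(a_{i+j},\,a_{i+j+1})&u\in U_i,\ i\ge1,\\(\text{bottom},\text{top})&u\in U_0.\end{cases}\tag{2}$$
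Links that avoid $U_0$ are tied. Every other link starts at top or ends at bottom. So no link is wrong, and the classification loss averaged over $j$ is at most $A/k+\varepsilon\Phi$.

Each $u\notin U_0$ whose vertex arc is reversed contributes $\mu(u)D/k$ to the ranking loss averaged over $j$. These vertices have expected weight at least $1-2\varepsilon-\mathbf E\mu(S)$. Therefore
$$\big(1-2\varepsilon-\mathbf E\mu(S)\big)\,D\le C\,(A+k\varepsilon\Phi).$$
Since $D>CA$, for small $\varepsilon$ this forces $\mathbf E\mu(S)\ge2\varepsilon$. Then $\mu(S)\ge\varepsilon$ with probability at least $\varepsilon$. Repeating the decoder distinguishes the two cases with one-sided error.

(b) Choose $a$ and a rational $\rho>1$ such that
$$\gamma:=D+\rho A-C\rho A>0.$$
Choose $L\ge1$ with $\rho^L>C$. Replace the vertex arc of $u$ by a directed path from $u^-$ to $u^+$ with arcs $e_0,\dots,e_L$, where $e_t$ has weight $\mu(u)\rho^t$. Give each link weight $\lceil C\rceil+1$. Let $\pi$ be the decoder's output.

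Two kinds of labelings restrict $\pi$.

- Label every $u^-$ bottom and all other vertices top. All links are right, and the wrong arcs have total weight 1. So no link is reversed.
- Label the interior of the path of one $u$ top and all other vertices bottom. Its arc $e_L$ is right, and its arc $e_0$ is the only wrong arc. So $e_L$ is not reversed.

Let $S$ be the set of $u$ whose path has no reversed arc. As before, $S$ is acyclic, so $\mu(S)<\varepsilon$ in the NO case. For $u\notin S$, let $t(u)<L$ be the largest index of a reversed arc on its path.

Suppose that $\mu(S)<\varepsilon$ in a YES instance. Label the endpoints of the paths by (2). On each path whose endpoints have different grades, let the grade change across a single arc, chosen as follows.

- For $u\in S\cup U_0$, use $e_0$.
- For any other $u$ whose grade descends, use $e_{t(u)}$. This arc is right and reversed, so only the ranking pays.
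- For any other $u$ whose grade ascends, use $e_{t(u)+1}$. This arc is wrong and not reversed, so both the ranking and the classifier pay.

Put $M=\sum_{u\notin S\cup U_0}\mu(u)\rho^{t(u)}\ge1-2\varepsilon$. Averaged over $j$, the ranking loss is at least $M(D+\rho A)/k$, and the classification loss is at most $M\rho A/k+2\varepsilon\Phi$. Factor $C$ then implies
$$(1-2\varepsilon)\gamma\le M\gamma\le2Ck\varepsilon\Phi,$$
which is false for small $\varepsilon$. So testing whether $\mu(S)\ge\varepsilon$ decides the problem. ∎

## 5 The Advantage of Minimization

Call $\varphi$ *metric* if, for all grades $p\le q\le r$,
$$\max\{\varphi(p,q),\varphi(q,r)\}\le\varphi(p,r)\le\varphi(p,q)+\varphi(q,r).$$
These are the axioms of [AM08]. Call a metric $\varphi$ *concave* if also, for $p\le q\le r\le t$,
$$\varphi(p,t)+\varphi(q,r)\le\varphi(p,r)+\varphi(q,t).\tag{3}$$
The three examples in Section 2 are concave, since each is a concave nondecreasing function of the distance between grades.

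**Theorem 4.** *On every graph, any order that minimizes the weight of reversed arcs has factor 2 for every concave cost function, and factor 8 for every metric cost function.*

Thus, under the assumptions of Theorem 3, minimization beats every polynomial-time decoder for the pairwise error as soon as $K\ge4$.

**Proof:** Restrict $Y$ to the grades that occur, and rename them $1,\dots,K$. Fix a partition of the grades into intervals. Rearrange the minimizing order so that higher intervals come first, keeping the old order within each interval.

Only arcs between different intervals are affected. Of these, exactly the wrong ones are now reversed. By minimality,
$$\sum_{e\text{ right, separated}}b_e\ \le\sum_{e\text{ wrong, separated}}(w_e-b_e).$$
By Lemma 5.1, a concave cost function is a nonnegative combination of the separation indicators of such partitions. Summing gives $R(b)\le W(w-b)$, and (1) gives factor 2.

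For a metric $\varphi$, apply this inequality to the concave function of Lemma 5.2. We get $R(b)\le7\,W(w-b)$ for $\varphi$, and hence factor 8. ∎

**Lemma 5.1.** *For every concave $\varphi$ on $\{1,\dots,K\}$, there are nonnegative weights on the partitions into intervals such that $\varphi(p,q)$ is the total weight of the partitions separating $p$ from $q$.*

**Proof:** Let $M=\varphi(1,K)$. Set $\varphi(p,q)=M$ whenever $p=0$ or $q=K+1$. Give the interval $[p,q]$, for $1\le p\le q\le K$, the weight
$$m(p,q)=\varphi(p-1,q)+\varphi(p,q+1)-\varphi(p,q)-\varphi(p-1,q+1).$$
This is nonnegative by (3), or by monotonicity if $p=1$ or $q=K$. The sum telescopes:
$$\sum_{p'\le p,\ q'\ge q}m(p',q')=M-\varphi(p,q).$$
Taking $p=q$ shows that each grade is covered with weight $M$. So the intervals ending at $i$ weigh as much as those starting at $i+1$.

Viewing $[p,q]$ as an arc from $p-1$ to $q$, we obtain a flow of value $M$ from $0$ to $K$. Decompose it into paths, each of which is a partition. The partitions that keep $p$ and $q$ together have weight $M-\varphi(p,q)$. ∎

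**Lemma 5.2.** *For every metric $\varphi$ on $\{1,\dots,K\}$, there is a concave $\chi$ with $\varphi\le\chi\le7\varphi$.*

**Proof:** The *cost* of an interval $[p,q]$ is $\varphi(p,q)$. Build nested partitions $\mathcal P_j$ of the grades, starting from singletons at a very negative integer $j$. To obtain $\mathcal P_j$ from $\mathcal P_{j-1}$, keep merging two adjacent blocks whose union costs at most $2^j$. Then each block of $\mathcal P_j$ costs at most $2^j$, and the union of any two adjacent blocks costs more.

Identify $[p,q]$ with its set of *gaps* $[i,i+1]$, for $p\le i<q$. The blocks of all the partitions, together with the single gaps, form a laminar family of gap sets. Let $\chi(p,q)$ be the least total cost of members covering the gaps of $[p,q]$. This function is monotone, and $\chi\ge\varphi$ by the metric axioms.

Pool optimal covers of two intervals. One copy of each maximal member covers the union of the intervals. By laminarity, the remaining members cover their intersection. This proves (3) for $\chi$, and the case $q=r$ is the triangle inequality.

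For $p<q$, choose $j$ with $\varphi(p,q)\le2^j<2\varphi(p,q)$. The interval $[p,q]$ contains no two adjacent blocks of $\mathcal P_j$, so it meets at most three blocks. The two end blocks cost at most $2\varphi(p,q)$ each. The middle block and the two connecting gaps, if present, cost at most $\varphi(p,q)$ each. The total is at most $7\varphi(p,q)$. ∎

## 6 Unboundedly Many Grades

For full rankings or unbounded rewards, $\kappa=\infty$, and Theorem 3 excludes every constant factor. A factor that grows slowly with $n$ is still possible.

**Theorem 5.** *There is a randomized decoder, running in expected polynomial time, that has factor $O(\log n\log\log n)$ for all metric cost functions simultaneously.*

**Proof:** A *routed order* is an order together with a simple directed path from $v$ to $u$ for each reversed arc $(u,v)$. Send $w_{uv}$ units along that path, and let $h_e$ be the total load on arc $e$.

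If $(u,v)$ is right, its path climbs from $y_v$ to $y_u$. The arcs at which the path reaches a new highest grade are wrong, and their grade intervals cover $[y_v,y_u]$. By the metric axioms their costs sum to at least $\varphi(y_u,y_v)$. Hence $R(b)\le W(h)$, and it suffices to find a distribution of routed orders with small expected load.

Let $\alpha=\lceil16\ln(2n)\ln\ln(2en)\rceil$. Consider the linear system
$$x\ge0,\qquad\langle x,w\rangle=1,\qquad\langle x,h\rangle\ge\alpha+1\ \text{ for every routed order}.$$
Lemma 6.1 shows that it is infeasible and supplies a separation oracle. The ellipsoid method [GLS88] finds polynomially many routed orders whose constraints are already infeasible. By linear programming duality, we can compute a distribution on them with $\mathbf E\,h\le(\alpha+1)w$. Sampling from it has factor $\alpha+2$, by (1). ∎

**Lemma 6.1.** *Given lengths $x\ge0$ with $\langle x,w\rangle=1$, one can find in polynomial time a routed order with $\langle x,h\rangle\le\alpha$.*

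**Proof:** We use Seymour's region growing [Sey95, ENRS00]. For a nonempty vertex set $T$, put
$$\nu(T)=|T|/n+\sum_{e\text{ inside }T}w_ex_e\in[1/n,2].$$
Let $\Lambda=\ln\ln(2en)$. We construct by induction a routed order of $T$ with $\langle x,h\rangle\le8\Lambda\,\nu\ln(n\nu)$, where $\nu=\nu(T)$. The case $T=V$ is the lemma.

If $T$ is not strongly connected, order its components topologically and recurse. Otherwise let $\Delta$ be its diameter in the directed distance $d$ within $T$. If $\Delta=0$, any order can be routed at no cost. So assume $d(u,v)=\Delta>0$.

For $0\le r\le\Delta/3$, let $S_r=\{z\in T:d(u,z)\le r\}$. Let $c(r)$ be the weight of the arcs from $S_r$ to $T\setminus S_r$, and put
$$F(r)=\nu(S_r)+\sum_{z\in S_r,\ z'\in T\setminus S_r}w_{zz'}\,\big(r-d(u,z)\big).$$
Define the analogous quantity for the ball of points within distance $r$ *to* $v$, using the arcs that enter it. The two balls are disjoint, and no arc is counted for more than its length in total. So one of the two quantities is at most $\nu/2$ at $r=\Delta/3$. By symmetry, assume it is $F$.

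The function $F$ is nondecreasing, is at least $1/n$, and has derivative $c(r)$ between its jumps. The function $\ln\ln(e\nu/F(r))$ falls by at most $\Lambda$ on $[0,\Delta/3]$. So for some $r$,
$$\Delta\,c(r)\le3\Lambda F\ln(e\nu/F)<8\Lambda F\ln(\nu/F),$$
where the last step uses $F\le\nu/2$. Between jumps, $c$ is constant and $F\ln(e\nu/F)$ increases. Thus it suffices to test the left limit at the end of each of these at most $n$ ranges.

Put $S_r$ below the rest of $T$. Route the arcs leaving $S_r$ along shortest paths in $T$, at cost at most $\Delta c(r)$, and recurse on both parts. Since $\nu(S_r)\le F$ and $\nu(T\setminus S_r)\le\nu-F$, the total cost is at most
$$8\Lambda\big[F\ln(\nu/F)+F\ln(nF)+(\nu-F)\ln(n\nu)\big]=8\Lambda\,\nu\ln(n\nu).\qquad∎$$

## 7 Scores as a Tool

A reward model has to score items that were not present during fitting. The analysis of Section 3 covers this case when the model class is linear and contains the true reward.

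Replace the graph by any distribution over pairs $(u,v)$, listed with the classifier's preferred item first. Sums over arcs become expectations.

**Corollary 6.** *Let $\varphi=\psi(|a-a'|)$ on $[0,B]$ be as in Section 2. Let $\mathcal F$ be a linear space of bounded measurable functions that contains the labeling $y$. Suppose $\theta$ minimizes $\mathbf E\ln(1+e^{\theta(v)-\theta(u)})$ over $\mathcal F$. Then ordering by $\theta$ has loss at most $2\kappa$ times the classifier's. Ordering by $\theta$ plus independent standard Gumbel noise has expected loss at most $\kappa$ times the classifier's.*

**Proof:** Put $f=\sigma(\theta(v)-\theta(u))$ and $t=y(u)-y(v)$. The derivative of the objective in the direction $y$ vanishes, so $\mathbf E[ft]=0$. Therefore
$$R(f)\le\psi'(0)\,\mathbf E[ft_+]=\psi'(0)\,\mathbf E[ft_-]\le\kappa W(f).$$
This is the only consequence of the circulation property used in the loss bounds of Theorems 1(a) and 2. ∎

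No assumption is made about the classifier's errors or about the dependence between $u$ and $v$.

## 8 Comparison with Previous Work

The guarantees of [RR], of its published version [BBB+08], and of [AM08] concern complete graphs with equal pair weights. To our knowledge they had not been extended to arbitrary graphs, even for the AUC. The published version also proves factor 2 for minimization on tournaments with binary labels, and the exchange step in Theorem 4 extends that argument. On complete graphs with equal weights, QuickSort has factor 2 for every metric cost [AM08]. Theorem 3 shows, conditionally, that this guarantee has no efficient extension to all graphs.

The likelihood equations used in Section 3, and their relation to the number of wins, go back to Zermelo [Zer29]. Aldous and Kolesnik [AK22] study which mean score sequences Bradley–Terry models can reproduce. The Gumbel rule samples from the Plackett–Luce distribution, which Ailon [Ail14] used alongside QuickSort in online ranking. Cycle cancelling is the local-ratio method for feedback arc set [DF03]. Our contribution here is the guarantee against every hidden labeling, with its exact constant.

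Statistical analyses of the Bradley–Terry fit on general graphs, such as [YM26], draw the observed comparisons from the model. Our comparisons are arbitrary. Duchi, Mackey and Jordan [DMJ10] use feedback arc set to explain the inconsistency of convex ranking surrogates. Ben-David et al. [BLSS12] compare convex surrogates by their guarantees for margin classification and find the hinge loss essentially best. Theorem 2 is in the same spirit, and Theorem 3 extends the comparison to all efficient decoders.

The constant $\frac B2\coth\frac B2$ also appears in the work of Gölz, Haghtalab and Yang [GHY25], through the same linear bounds on the sigmoid. There it measures the welfare of a chosen policy.

Theorem 3 takes its underlying hardness from [Sve13, GL16]. Theorem 5 combines region growing [Sey95, ENRS00] with the passage from lengths to loads used in [CV02, Räc08].

## 9 Discussion

For the AUC, ranking reduces to classification on every comparison graph with no increase in regret, and a Bradley–Terry fit followed by sampling performs the reduction. For every metric cost, the classifier's answers still contain enough information to rank within a constant factor. Under the assumptions of Theorem 3, extracting that information efficiently costs a factor of $\kappa$, or $\kappa+1$ without randomness.

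The lower bound concerns worst-case graphs and classifiers judged on the same weighted pairs as the ranking. It does not address reductions that train on other binary problems. For the pairwise error with three or more grades, our bounds concern loss, and we do not claim a regret bound under arbitrary label noise. The best dependence on $n$ when $\kappa=\infty$ is not settled here. For full rankings, a decoder with factor $C$ would approximate feedback arc set within $C+1$.
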